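\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Null controllability of the 1D heat equation\\ using a single pulse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Martin, Rosier and Rouchon: the heat
equation on an interval, insulated at one end and controlled by the flux at
the other, can be driven from any $L^2$ state to zero in any positive time by
a flatness-based control of any Gevrey order $s\in(1,2)$. The whole trajectory
is written as a superposition of time translates of one fixed solution with
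compact support in time, from which it inherits its regularity. The proof
needs no analyticity of the free evolution, no product of Gevrey functions and
no gluing of two solutions. Truncation estimates follow from the same formula.
\end{abstract}

\section{Introduction}

Null controllability of the heat equation goes back to \cite{FR71}, who solved
a moment problem in one space dimension. General bounded domains were treated
by \cite{LR95} and \cite{FI96} with Carleman estimates. Another line of work
builds the controlled trajectory directly, either from a fundamental solution
supported in a time strip \citep{J77,L78}, or from a Cauchy problem in the
space variable with Gevrey data \citep{GL95}. The flatness approach
\citep{FLMR95,LMR00} belongs to this line: it expresses the state and the
control as series in the derivatives of one function $y$, the ``flat output''.

\cite{MRR13} applied it to the system
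\begin{align}
\theta_t(t,x)&=\theta_{xx}(t,x), && 0<t<T,\ 0<x<1, \label{heat}\\
\theta_x(t,0)&=0, && 0<t<T, \label{left}\\
\theta_x(t,1)&=u(t), && 0<t<T, \label{right}
\end{align}
with $\theta(0,\cdot)=\theta_0\in L^2(0,1)$ and flat output $y=\theta(\cdot,0)$.
They obtained $\theta(T,\cdot)=0$ with a control that is Gevrey of any
prescribed order $s\in(1,2)$ and vanishes up to any prescribed time
$\tau\in(0,T)$. The shortest proofs we know are those of the same authors'
later papers (\citealp[Theorem~3]{MRR14}; for variable coefficients,
\citealp[Theorem~2.9]{MRR16}), where $y$ is the trace of the uncontrolled
solution multiplied by a Gevrey step function. Besides a Gevrey cutoff and an
estimate of the flatness series, all these proofs have three steps:
\begin{enumerate}
\item[(a)] the derivatives of all orders of the uncontrolled solution are
estimated;
\item[(b)] $y$ is shown to be Gevrey by the theorem on products of Gevrey
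functions;
\item[(c)] the eigenfunction expansion, used before $\tau$, is matched to all
orders with the flatness series, used after $\tau$, by rearranging a double
series.
\end{enumerate}

In this paper we prove the full theorem of \cite{MRR13} without any of these
steps. The flatness series is used only to build a ``pulse'' $K$, that is, a
solution of \eqref{heat}--\eqref{left} which is supported in $\tau\le t\le T$
and does not depend on $\theta_0$ (section~\ref{sec:pulse}). We then take
\[
\theta(t,x)=\int_0^T g(\sigma)K(t+\sigma,x)\,d\sigma,\qquad t>0.
\]
For every continuous weight $g$ on $[0,T)$, this is a solution which is as
regular as $K$ and vanishes at time $T$. Only the initial condition remains to
be met. An integration by parts shows that an exponential weight produces a
single Fourier mode, so $g$ can be read off the Fourier series of $\theta_0$,
and a positivity bound gives its convergence (section~\ref{sec:null}). The
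weight is never differentiated. Section~\ref{sec:num}, which is not needed for
the proof, bounds the truncation errors.

The ingredients have precedents. The series for $K$ is that of \cite{T35}.
Proposition~\ref{prop:pulse} is essentially a special case of
\citet[Proposition~1]{MRR13}, and we give it a shorter proof. \cite{EZ11}
integrate in time against a kernel of this kind to turn heat solutions into
waves, and Lemma~\ref{lem:mode} is a computation of the same type. Dividing by
the Laplace transform of a nonnegative bump, and bounding that transform from
below by positivity, is a device of the moment method \citep{TT07,Li17}. What
we add is the superposition formula, which combines these ingredients and
yields all the assertions of the theorem together.

We use the following terminology. A smooth function $y$ is \emph{Gevrey of
order $s$} on an interval if $\abs{y^{(p)}}\le ML^p\,p!^s$ there for all
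$p\ge0$, with constants $M,L>0$. A function $\theta$, smooth near a compact
rectangle, is \emph{Gevrey of order $s$ in $t$ and $s/2$ in $x$} on it if
$\abs{\partial_t^m\partial_x^n\theta}\le ML^{m+n}m!^s\,n!^{s/2}$ there for all
$m,n\ge0$. We set $\lambda_n:=n^2\pi^2$. Weak solutions of
\eqref{heat}--\eqref{right} in $C([0,T],L^2(0,1))$ are determined by $\theta_0$
and $u$, since $a_n(t):=\int_0^1\theta(t,x)\cos(n\pi x)\,dx$ obeys
$a_n'=-\lambda_na_n+(-1)^nu$. It is therefore enough to exhibit one solution.

\section{The heat equation has a pulse}\label{sec:pulse}

Fix $0<\tau<T$ and $s\in(1,2)$. Put $\kappa:=1/(s-1)$ and
\[
b(t):=\begin{cases}
\exp\bigl(-(t-\tau)^{-\kappa}-(T-t)^{-\kappa}\bigr)&\text{if }\tau<t<T,\\
0&\text{otherwise.}
\end{cases}
\]
That this bump is Gevrey of order $s$ is classical, and the proofs quoted above
take the corresponding fact for granted. For completeness we recall the usual
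argument, see e.g.\ \citet[Chapter~7]{John}.

\begin{lem}\label{lem:bump}
The function $b$ is smooth on $\R$, and there is $A\ge1$ such that
$\abs{b^{(p)}}\le A^p\,p!^s$ for all $p\ge0$.
\end{lem}

\begin{proof}
Choose $\delta\in(0,1)$ such that $\operatorname{Re}(1+w)^{-\kappa}\ge1/2$ for
$\abs w\le\delta$. Let $t\in(\tau,T)$ and $d:=\min(t-\tau,T-t)$. On the disc
$\abs{z-t}\le\delta d$ the formula for $b$ is holomorphic, with modulus at most
$\exp(-d^{-\kappa}/2)$. Cauchy's inequality gives
\[
\abs{b^{(p)}(t)}\le p!\,(\delta d)^{-p}\exp(-d^{-\kappa}/2).
\]
The right side tends to $0$ with $d$, so $b$ is smooth on $\R$. It is also at
most $\delta^{-p}(2/\kappa)^{p/\kappa}p!^s$: take $\xi=\kappa d^{-\kappa}/2$ in
$\xi^pe^{-\xi}\le p!$ and raise to the power $1/\kappa=s-1$.
\end{proof}

The pulse is the solution whose flat output is $b$, namely
\begin{equation}\label{K}
K(t,x):=\sum_{i\ge0}b^{(i)}(t)\frac{x^{2i}}{(2i)!}.
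\end{equation}

\begin{prop}\label{prop:pulse}
The series \eqref{K} and all its termwise derivatives converge uniformly on
$\R\times(-2,2)$, and on this set, for some $M,L>0$,
\begin{equation}\label{Kest}
\abs{\partial_t^m\partial_x^nK}\le ML^{m+n}m!^s\,n!^{s/2}
\qquad\forall m,n\ge0.
\end{equation}
Moreover $K_t=K_{xx}$, $K_x(t,0)=0$, and $K(t,\cdot)=0$ for $t\notin(\tau,T)$.
\end{prop}

\begin{proof}
Note that $p!^2\le q!$ whenever $q\ge2p-1$, because
$2\cdot3\cdots p\le(p+1)\cdots(2p-1)$. Let $k:=\lceil n/2\rceil$ and $L:=3^sA$.
The operator $\partial_t^m\partial_x^n$ kills the terms of index $i<k$. It
turns the term of index $k+j$ into $b^{(m+k+j)}(t)\,x^q/q!$, where
$q\in\{2j,2j+1\}$. Since $(m+k+j)!\le3^{m+k+j}m!\,k!\,j!$ and $j!^2\le q!$,
this is bounded by
\[
L^{m+k}m!^s\,k!^s\cdot\frac{2(4L)^j}{j!^{2-s}}.
\]
As $s<2$, the last factor has a finite sum $M$ over $j\ge0$. This gives the
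uniform convergence, and also \eqref{Kest} because $k\le n$ and $k!^2\le n!$.
The remaining assertions are read off \eqref{K} term by term.
\end{proof}

\section{Null controllability}\label{sec:null}

We now look for the weight. Lemma~\ref{lem:mode} finds it for one Fourier mode,
and Lemma~\ref{lem:weight} allows us to sum over the modes. Both involve the
positive numbers
\[
B_n:=\int_\tau^Tb(r)e^{\lambda_nr}\,dr,\qquad n\ge0.
\]

\begin{lem}\label{lem:mode}
For $n\ge0$, $t\le\tau$ and $\abs x<2$,
\[
\int_0^{T-t}e^{\lambda_n\sigma}K(t+\sigma,x)\,d\sigma
=B_ne^{-\lambda_nt}\cos(n\pi x).
\]
\end{lem}

\begin{proof}
The variable $r=t+\sigma$ runs over $[t,T]$, which contains the support of $b$.
Integrating the $i$th term of \eqref{K} by parts $i$ times, we find that the
left side equals
\[
e^{-\lambda_nt}\sum_{i\ge0}\frac{x^{2i}}{(2i)!}
\int_\tau^Tb^{(i)}(r)e^{\lambda_nr}\,dr
=B_ne^{-\lambda_nt}\sum_{i\ge0}\frac{(-\lambda_n)^ix^{2i}}{(2i)!}.
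\]
The last sum is $\cos(n\pi x)$.
\end{proof}

\begin{lem}\label{lem:weight}
If $(c_n)_{n\ge0}$ is bounded, the series
\begin{equation}\label{g}
g(\sigma):=\sum_{n\ge0}\frac{c_n}{B_n}e^{\lambda_n\sigma}
\end{equation}
converges uniformly on $[0,T-\varepsilon]$ for every $\varepsilon\in(0,T)$.
In particular $g$ is continuous on $[0,T)$.
\end{lem}

\begin{proof}
For $r<T$ the number $\beta(r):=\int_r^Tb$ is positive, and
$B_n\ge\beta(r)e^{\lambda_nr}$ because $b\ge0$. Hence
\begin{equation}\label{gest}
e^{\lambda_n\sigma}/B_n\le e^{-\lambda_n(r-\sigma)}/\beta(r).
\end{equation}
Take $r=T-\varepsilon/2$, so that $r-\sigma\ge\varepsilon/2$.
\end{proof}

We can now prove the main theorem of \cite{MRR13}.

\begin{thm}\label{thm:main}
For all $\theta_0\in L^2(0,1)$, $0<\tau<T$ and $s\in(1,2)$ there is a function
$y$, Gevrey of order $s$ on $[\tau,T]$, with the following property. The
solution $\theta$ of \eqref{heat}--\eqref{right} with initial state $\theta_0$
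and control
\begin{equation}\label{u}
u(t):=\begin{cases}
0&\text{if }0\le t\le\tau,\\[2pt]
\displaystyle\sum_{i\ge1}\frac{y^{(i)}(t)}{(2i-1)!}&\text{if }\tau<t\le T
\end{cases}
\end{equation}
satisfies $\theta(T,\cdot)=0$.

In addition, $u$ is Gevrey of order $s$ on $[0,T]$. The solution belongs to
$C([0,T],L^2(0,1))$ and, for each $\varepsilon\in(0,T)$, is Gevrey of order $s$
in $t$ and $s/2$ in $x$ on $[\varepsilon,T]\times[0,1]$.
\end{thm}

\begin{proof}
Expand $\theta_0=\sum_{n\ge0}c_n\cos(n\pi x)$, with $(c_n)\in\ell^2$, and let
$g$ be given by \eqref{g}. For $t>0$ and $\abs x<2$ define
\begin{equation}\label{theta}
\theta(t,x):=\int_0^Tg(\sigma)K(t+\sigma,x)\,d\sigma,\qquad
y(t):=\theta(t,0)=\int_0^Tg(\sigma)b(t+\sigma)\,d\sigma.
\end{equation}
For $t\ge\varepsilon$ the integrands vanish unless $\sigma\le T-\varepsilon$,
and $g$ is bounded there. So we may differentiate under the integral sign, and
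integrate the series for $K_x$ term by term. By Proposition~\ref{prop:pulse},
$\theta$ is smooth for $t>0$, solves \eqref{heat}--\eqref{left}, vanishes at
$t=T$, and satisfies
\begin{align}
\abs{\partial_t^m\partial_x^n\theta(t,x)}
&\le\norm g_{L^1(0,T-\varepsilon)}ML^{m+n}m!^s\,n!^{s/2},
&&t\ge\varepsilon,\label{thetaest}\\
\theta_x(t,1)&=\sum_{i\ge1}\frac{y^{(i)}(t)}{(2i-1)!},&&t>0.\label{flux}
\end{align}

For $0<t\le\tau$, the series \eqref{g} converges uniformly on $[0,T-t]$.
Inserting it in \eqref{theta} and using Lemma~\ref{lem:mode}, we get
\[
\theta(t,x)=\sum_{n\ge0}c_ne^{-\lambda_nt}\cos(n\pi x).
\]
By Parseval's identity $\theta(t,\cdot)\to\theta_0$ in $L^2(0,1)$ as $t\to0$,
so $\theta\in C([0,T],L^2(0,1))$ with initial state $\theta_0$. The sum is
symmetric about $x=1$, so $\theta_x(t,1)=0$ for $0<t\le\tau$. Together with
\eqref{flux}, this is \eqref{right} for the control \eqref{u}.

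Finally, \eqref{thetaest} is the stated regularity of $\theta$. Its cases $n=0$
and $n=1$ show that $y$ and $u$ are Gevrey of order $s$ on $[\tau/2,T]$. Since
$u=0$ on $[0,\tau]$, it is Gevrey of order $s$ on $[0,T]$.
\end{proof}

\section{Numerical estimates}\label{sec:num}

Formula \eqref{theta} contains two series, one for the pulse and one for the
weight, and they can be truncated separately. Let $\overline K$ be the sum of
the terms $i\le I$ in \eqref{K}, and $\overline g$ the sum of the terms
$n\le N$ in \eqref{g}. For $t\in[\tau,T]$ put
\[
\overline\theta(t,x):=\int_0^{T-\tau}\overline g(\sigma)\,
\overline K(t+\sigma,x)\,d\sigma,\qquad
\overline u(t):=\overline\theta_x(t,1).
\]

\begin{prop}
Let $0<C_1<2-s$ and $0<C_2<\pi^2\tau$. There is a constant $C$, depending only
on $\tau,T,s,C_1,C_2$, such that for all $\theta_0\in L^2(0,1)$ and all
integers $I,N\ge1$,
\[
\abs{\theta-\overline\theta}+\abs{u-\overline u}
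\le C\bigl(e^{-C_1I\ln I}+e^{-C_2N^2}\bigr)\norm{\theta_0}_{L^2}
\qquad\text{on }[\tau,T]\times[0,1].
\]
\end{prop}

\begin{proof}
The constant $C$ may change from line to line. On $\R\times[0,1]$ the terms of
index $i\ge1$ in $K$ and $K_x$ are bounded by
\[
\frac{A^i\,i!^s}{(2i-1)!}\le A^i\,i!^{s-2}\le C2^{-i}e^{-C_1i\ln i},
\]
since $i!\ge(i/e)^i$. Thus
$\abs{K-\overline K}+\abs{K_x-\overline K_x}\le Ce^{-C_1I\ln I}$.

Next apply \eqref{gest} with $r=T-\tau+C_2/\pi^2<T$. As
$\abs{c_n}\le\sqrt2\norm{\theta_0}_{L^2}$, the $n$th term of \eqref{g} is
bounded on $[0,T-\tau]$ by $Ce^{-C_2n^2}\norm{\theta_0}_{L^2}$. On that
interval we therefore have $\abs{\overline g}\le C\norm{\theta_0}_{L^2}$ and
$\abs{g-\overline g}\le Ce^{-C_2N^2}\norm{\theta_0}_{L^2}$. To conclude,
integrate the identity
$gK-\overline g\,\overline K=(g-\overline g)K+\overline g\,(K-\overline K)$
and its $x$-derivative over $\sigma\in[0,T-\tau]$.
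\end{proof}

The ranges of $C_1$ and $C_2$ are the same as in \citet[Theorem~9]{MRR14}. The
estimate concerns truncation only: the integrals defining $B_n$ and
$\overline\theta$ are taken to be exact.

\end{document}
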